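# Decision trees of Sugeno integrals: the optimal exponent for interpolating monotonic data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sugeno Utility Functionals (SUFs) were proposed as a compact format for monotonic decision rules. Maxima of SUFs often turn out to be large, and it has been suggested that decision trees of SUFs would be more concise. We determine by how much, when conciseness is measured by the number of SUFs. Fix the number of classes and the number $m\ge3$ of levels of the attribute scales, and consider datasets with $N$ observations and $n$ attributes, where $\log n=o(\log N/\log\log N)$. Every such monotonic dataset is interpolated by a decision tree with $N^{1-1/\log_2 m+o(1)}$ three-valued SUFs, and this exponent is optimal. Two-valued SUFs suffice when $m$ is a power of 2. The trees need not be nondecreasing outside the data. In contrast, some datasets in the same range require size $N^{1-o(1)}$ for every combination of SUFs by minima and maxima, whatever its depth. The exponent comes from a sharp inequality on the number of orthants met by a subset of a grid.

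*Keywords:* monotonic classification, Sugeno integral, decision tree, interpolation, min-max circuit

## 1. Introduction

In monotonic classification, objects are rated on ordered scales, and better ratings should not lead to a worse class. Data of this kind can always be described by if-then rules, but there may be almost as many rules as observations. Sugeno Utility Functionals (SUFs) are a natural candidate for a shorter description. They use ordinal information only, and one SUF encodes many rules [11]. Moreover, every nondecreasing classifier that preserves the bottom and top elements is a maximum of SUFs [7].

Brabant, Couceiro, Dubois, Prade and Rico [6] asked how many SUFs are needed to interpolate a monotonic dataset. In their experiments, maxima of SUFs often remained too large to be readable. They ended by proposing to combine SUFs through decision trees, which they expected to be more concise.

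In this paper, we prove that trees do use fewer SUFs, and we find the exact exponent of the gain. Suppose that the scales have $m\ge3$ levels, and let

$$\gamma=1-\frac1{\log_2m}.$$

Thus $\gamma\approx0.369$ for three levels, $\gamma=1/2$ for four, and $\gamma\approx0.569$ for five. We fix $m$ and the number of classes, and consider datasets whose numbers $N$ of observations and $n$ of attributes satisfy

$$N\to\infty,\qquad \log n=o(\log N/\log\log N). \tag{1}$$

No assumption is made on how the observations are distributed. We obtain three results.

* Every monotonic dataset is interpolated by a tree with $N^{\gamma+o(1)}$ SUFs, each taking at most three values (Theorem 4).
* Some monotonic datasets require trees with $\Omega(N^\gamma/\log N)$ SUFs, even if a quarter of the observations may be misclassified (Theorem 6).
* Some monotonic datasets require size $N^{1-o(1)}$ for every min-max circuit of SUFs, and for every vote of SUFs with nonnegative weights (Theorem 9).

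The tree bounds hold in a finer form. For every set of pairwise incomparable descriptions, one combinatorial parameter gives the tree size required by its hardest labeling, up to a factor $N^{o(1)}$.

Two limits should be kept in mind. As in [6], we count SUFs, and not the bits needed to write their capacities. Also, our trees fit the data exactly but may fail to be nondecreasing elsewhere. The third result shows that the usual ways of enforcing monotonicity by construction lose the polynomial gain.

Section 2 introduces SUF-trees, and Section 3 proves the inequality that yields $\gamma$. Section 4 builds the trees, and Section 5 shows their optimality. Section 6 treats min-max circuits and votes. The Appendix reviews related work and contains the longer proofs. Table 1 collects the main notation.

| | Symbol | Meaning |
|---|---|---|
| Section 2 | $\mathbf X$, $L$ | descriptions $\{0,\dots,m-1\}^n$, classes |
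| | $\mathcal D$, $\mathbf X_{\mathcal D}$, $N$ | dataset, its descriptions, its size |
| | $\pi_{\mathbf t}(\mathbf x)$ | pattern of $\mathbf x$ for the profile $\mathbf t$ |
| Section 3 | $M(E)$ | largest number of cells of $E$ |
| | $\rho(E)$ | density of $E$ |

Table 1: Main notation.

## 2. SUFs and SUF-trees

We recall SUFs and describe the splits that they can perform. We write $[n]=\{1,\dots,n\}$, and $\log$ is in base 2. Implied constants may depend on $m$.

### 2.1. Datasets and SUFs

Let $n\ge2$ and $\mathbf X=\{0,\dots,m-1\}^n$, ordered componentwise. Shorter scales can be embedded in this one by maps that preserve both endpoints. The classes form a finite chain $L$ with bounds $0<1$.

A *dataset* $\mathcal D\subseteq\mathbf X\times L$ consists of $N\ge4$ observations with distinct descriptions. The set of these descriptions is $\mathbf X_{\mathcal D}$. The dataset is *monotonic* if $\mathbf x\le\mathbf x'$ implies $y\le y'$ for all $(\mathbf x,y),(\mathbf x',y')\in\mathcal D$. A function $f$ *interpolates* $\mathcal D$ if $f(\mathbf x)=y$ for all $(\mathbf x,y)\in\mathcal D$.

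Let $\Lambda$ be a bounded chain. A *capacity* is a nondecreasing map $\mu:2^{[n]}\to\Lambda$ with $\mu(\emptyset)=0$ and $\mu([n])=1$. A *SUF* is a function

$$S(\mathbf x)=\bigvee_{I\subseteq[n]}\Big(\mu(I)\wedge\bigwedge_{i\in I}\varphi_i(x_i)\Big),$$

where each $\varphi_i:\{0,\dots,m-1\}\to\Lambda$ is nondecreasing, with $\varphi_i(0)=0$ and $\varphi_i(m-1)=1$.

### 2.2. Profiles and cells

A *profile* is a tuple $\mathbf t\in[m-1]^n$. The *pattern* of $\mathbf x$ is

$$\pi_{\mathbf t}(\mathbf x)=\{i\in[n]\mid x_i\ge t_i\}.$$

The *$\mathbf t$-cells* of a set $E\subseteq\mathbf X$ are its classes of points with equal patterns. They are the nonempty intersections of $E$ with the $2^n$ orthants defined by $\mathbf t$.

Given a SUF $S$ and $\delta>0$, let $t_i=\min\{a\mid\varphi_i(a)\ge\delta\}$. By the definition of $S$,

$$S(\mathbf x)\ge\delta\iff\mu(\pi_{\mathbf t}(\mathbf x))\ge\delta. \tag{2}$$

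Conversely, $\mu\circ\pi_{\mathbf t}$ is a SUF for every capacity $\mu$ and profile $\mathbf t$: take for $\varphi_i$ the indicator of $x_i\ge t_i$.

**Example 1.** Give class 1 to the points $\mathbf x\in\{1,2\}^n$ having exactly $\lfloor n/2\rfloor$ components equal to 2. Give class 0 to the points obtained from them by decreasing one component by 1. This dataset is monotonic, and $n=O(\log N)$.

If a maximum of SUFs interpolates it, then each $\mathbf x$ of class 1 is mapped to 1 by a SUF that vanishes on its $n$ lower neighbors. The profile given by (2) for $\delta=1$ must then equal $\mathbf x$. Hence at least $N/(n+1)$ SUFs are needed. □

### 2.3. SUF-trees

A *SUF-tree* is a binary decision tree whose leaves carry classes and whose internal nodes carry tests "$S(\mathbf x)=a$?", where $S$ is a SUF with values in some bounded chain. Its *size* is its number of leaves, which is one more than its number of tests. It is *$k$-valued* if each of its SUFs takes at most $k$ values. By (2), two-valued trees include all trees with tests of the form $S(\mathbf x)\ge\delta$, $\delta>0$.

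We say that a tree *splits* $E$ into certain parts if each part is the set of points of $E$ reaching one leaf. Empty parts are always discarded.

**Proposition 1.** *Let $E\subseteq\mathbf X$ and let $\mathbf t$ be a profile.*

1. *A two-valued tree splits $E$ according to $|\pi_{\mathbf t}(\mathbf x)|$.*
2. *If every chain in $\pi_{\mathbf t}(E)$ has at most $H$ elements, a two-valued tree splits $E$ into at most $H$ parts whose images under $\pi_{\mathbf t}$ are antichains.*
3. *If $\pi_{\mathbf t}(E)$ is an antichain, every partition of $E$ into unions of $\mathbf t$-cells is produced by a two-valued tree.*
4. *Any union of $\mathbf t$-cells whose patterns have the same cardinality is separated from the rest of $E$ by one three-valued test.*

*Proof.* Let $\mathcal A$ be a nonempty proper subfamily of $\pi_{\mathbf t}(E)$ that is upward closed in $\pi_{\mathbf t}(E)$. Then $\emptyset\notin\mathcal A$, so the indicator of the upward closure of $\mathcal A$ in $2^{[n]}$ is a capacity. Hence "$\pi_{\mathbf t}(\mathbf x)\in\mathcal A$?" is a two-valued test on $E$. Repeated tests of this kind give 1 and 3. They also give 2, by splitting according to the length of the longest chain of $\pi_{\mathbf t}(E)$ whose top element is $\pi_{\mathbf t}(\mathbf x)$.

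For 4, let $\mathcal A$ be the family of patterns and $w$ their cardinality. If $w\in\{0,n\}$, a two-valued test suffices. Otherwise take $0<a<1$, and put $\mu(I)=1$ if $|I|>w$, $\mu(I)=a$ if $I\in\mathcal A$, and $\mu(I)=0$ in the remaining cases. This is a capacity, and the test is $\mu(\pi_{\mathbf t}(\mathbf x))=a$. □

## 3. The number of cells of a set of descriptions

By (2), a two-valued SUF treats all points of a cell alike. It is therefore useful to find profiles with many cells. For nonempty $E\subseteq\mathbf X$, define

$$M(E)=\max_{\mathbf t}|\pi_{\mathbf t}(E)|,\qquad \rho(E)=\max_{\emptyset\ne F\subseteq E}\frac{|F|}{M(F)}.$$

We call $\rho(E)$ the *density* of $E$.

The patterns for the $m-1$ constant profiles determine a point, so $M(E)\ge|E|^{1/(m-1)}$. The correct exponent is $1/\log m$.

**Theorem 2.** *Let $p=\log m$ and let $\mathbf t$ be a uniformly random profile. For every nonempty $E\subseteq\mathbf X$,*

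$$\mathbb E\,|\pi_{\mathbf t}(E)|^{p}\ \ge\ |E|,$$

*with equality for $E=\mathbf X$. Consequently $M(E)\ge|E|^{1-\gamma}$ and $\rho(E)\le|E|^\gamma$. For fixed $m$, a profile with at least $|E|^{1-\gamma}/2$ cells can be found in polynomial time.*

*Proof.* For $0\le k\le n$ and $\mathbf z\in\{0,\dots,m-1\}^{n-k}$, let $c_k(\mathbf z)$ be the number of distinct sets $\pi_{\mathbf t}(\mathbf x)\cap[k]$ with $\mathbf x\in E$ and $(x_{k+1},\dots,x_n)=\mathbf z$. Put

$$\Psi_k=\sum_{\mathbf z}c_k(\mathbf z)^p.$$

This number depends only on $t_1,\dots,t_k$. We have $\Psi_0=|E|$ and $\Psi_n=|\pi_{\mathbf t}(E)|^p$. It suffices to show that, for fixed $t_1,\dots,t_{k-1}$, the average of $\Psi_k$ over $t_k$ is at least $\Psi_{k-1}$.

Fix $\mathbf z$, let $a_j=c_{k-1}(j,\mathbf z)$ for $0\le j<m$, and let $j^*$ maximize $a_j$. Counting separately the patterns without and with $k$ gives

$$c_k(\mathbf z)\ge\max_{j<t_k}a_j+\max_{j\ge t_k}a_j\ge a_{j^*}+a_{j(t_k)},$$

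where $j(\tau)=\tau-1$ for $\tau\le j^*$ and $j(\tau)=\tau$ for $\tau>j^*$. The map $\tau\mapsto j(\tau)$ is a bijection from $[m-1]$ onto the indices different from $j^*$.

For $a\ge b\ge0$, convexity gives

$$(a+b)^p-a^p\ge(2b)^p-b^p=(m-1)b^p.$$

The average of $c_k(\mathbf z)^p$ over $t_k$ is therefore at least

$$\frac1{m-1}\sum_{j\ne j^*}\big(a_{j^*}^p+(m-1)a_j^p\big)=\sum_ja_j^p.$$

Summing over $\mathbf z$ proves the inequality. For $E=\mathbf X$, both sides equal $m^n$.

To find a profile, choose $t_1,\dots,t_n$ successively, each maximizing $\Psi_k$ up to a factor $1-1/(2n)$. Each sum has at most $|E|$ nonzero terms, and the procedure ends with $\Psi_n\ge|E|/2$. □

## 4. Interpolation of a dataset by a SUF-tree

We now turn profiles with many cells into small trees. The classes may be arbitrary in this section.

### 4.1. Sets with small cells

If all cells have at most $s$ points, we would like to split the set into about $s$ parts, each meeting every cell at most once. The next proposition achieves this up to a small overhead.

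**Proposition 3.** *For every $\varepsilon>0$ there is a constant $C=C(m,\varepsilon)$ with the following property. Let $N\ge4$, $|E|\le N$ and $1\le s\le N$, and suppose that all $\mathbf t$-cells of $E$ have at most $s$ points. Then every map $E\to L$ is computed by a two-valued SUF-tree of size at most $s\,\Xi$, where*

$$\Xi=|L|\,N^\varepsilon\,n^{C\log\log N}.$$

*For fixed $m$ and $\varepsilon$, this tree can be built in expected polynomial time.*

The proof, given in the Appendix, hashes the patterns of $O(\log n)$ auxiliary random profiles.

### 4.2. The interpolation algorithm

**SUF-TREE**$(\mathcal D,\rho)$**.** *Let $\rho\ge\rho(\mathbf X_{\mathcal D})$. Start with $E=\mathbf X_{\mathcal D}$ and repeat the following steps until $E$ is empty.*

1. *Choose a profile $\mathbf t$ for which $E$ has at least $|E|/\rho$ cells.*
2. *Group the cells by the cardinality of their pattern and by the integer part of the logarithm of their size. Let $F$ be the union of a group with the most cells.*
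3. *If $F\ne E$, add a test separating $F$ from $E\setminus F$, by Proposition 1(4).*
4. *On the branch of $F$, attach the tree of Proposition 3. On the other branch, continue with $E\leftarrow E\setminus F$.*

**Theorem 4.** *For every $\varepsilon>0$ there is a constant $C'=C'(m,\varepsilon)$ such that every dataset $\mathcal D$ is interpolated by a three-valued SUF-tree of size at most*

$$|L|\,\rho(\mathbf X_{\mathcal D})\,N^\varepsilon n^{C'\log\log N}\ \le\ |L|\,N^{\gamma+\varepsilon}n^{C'\log\log N}.$$

*For fixed $m$ and $\varepsilon$, a tree satisfying the second bound can be built in expected polynomial time.*

*Proof.* Step 2 forms at most $B=(n+1)(1+\log N)$ groups, so $F$ contains at least $|E|/(\rho B)$ cells. Let $s$ be the largest size of these cells. Each has more than $s/2$ points, and thus

$$s\le2\rho B\,\frac{|F|}{|E|}.$$

Moreover, $|F|/|E|\le\sum_{|E\setminus F|<j\le|E|}1/j$. The ratios $|F|/|E|$ of all iterations therefore sum to at most $1+\log N$. By Proposition 3, the tree has at most $2\rho B(1+\log N)\,\Xi$ leaves. The factor $2B(1+\log N)$ is absorbed by increasing the constant.

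Taking $\rho=\rho(\mathbf X_{\mathcal D})$ gives the first bound, and Theorem 2 gives the second. With $\rho=2N^\gamma$, Theorem 2 performs Step 1 in polynomial time. There are at most $N$ iterations. □

### 4.3. Two-valued SUFs

Three values are used only in Step 3. They can be avoided at the price of rounding up $\log m$.

**Proposition 5.** *Let $b=\lceil\log m\rceil$. Every dataset is interpolated by a two-valued SUF-tree of size at most $b(n+1)\,\Xi\,N^{1-1/b}$.*

*Proof.* Let $E\subseteq\mathbf X_{\mathcal D}$ be a set on which each attribute stays in an interval of at most $2^j$ values. We prove the bound $j(n+1)\,\Xi\,|E|^{1-1/j}$ by induction on $j\ge1$.

Choose $\mathbf t$ so that each interval has at most $2^{j-1}$ values on either side of its threshold. If $j=1$, the cells are singletons and Proposition 3 applies.

Otherwise, let $s=|E|^{1-1/j}$, and call a cell *large* if it has more than $s$ points. Split $E$ by pattern cardinality. Within each part, use Proposition 1(3) to isolate each large cell, keeping the other cells together. By Proposition 3, these other cells cost at most $(n+1)s\,\Xi$ leaves in total. To each large cell $F$ we apply the induction hypothesis. Since

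$$\sum_F|F|^{1-1/(j-1)}\le|E|\,s^{-1/(j-1)}=s,$$

the large cells cost at most $(j-1)(n+1)s\,\Xi$ leaves. □

## 5. Optimality of the exponent

Our lower bounds use the following consequence of Hoeffding's inequality.

> $(\ast)$ Given fewer than $e^{N/8}$ maps from an $N$-element set to $\{0,1\}$, some map differs from each of them at more than $N/4$ points.

The next theorem allows SUFs with values in any bounded chain. Note that every labeling of an antichain is a monotonic dataset.

**Theorem 6.**

1. *Every nonempty antichain $E\subseteq\mathbf X$ has a labeling by $0$ and $1$ whose interpolating SUF-trees all have size at least $\rho(E)/(2n\log m+5)$.*
2. *For every $N$, there is a monotonic two-class dataset with $N$ observations and $n=O(\log N)$ attributes on which every SUF-tree with error rate at most $1/4$ has size $\Omega(N^\gamma/\log N)$.*

*Proof.* Let $F\subseteq\mathbf X$ be nonempty. A test $S=a$ is determined by the two sets $\{S\ge a\}$ and $\{S>a\}$. Since $S$ has finite range, (2) shows that the trace of each on $F$ is a union of cells for some profile. So the tests have at most $(m^n2^{M(F)})^2$ distinct restrictions to $F$.

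There are at most $4^s$ shapes of trees with at most $s$ leaves, and at most $2^s$ choices of the leaves of class 1. Hence, for trees $T$ of size at most $s$, the number of sets $\{\mathbf x\in F\mid T(\mathbf x)=1\}$ is at most

$$2^{\,s\,(2M(F)+2n\log m+3)}. \tag{3}$$

For 1, choose $F\subseteq E$ with $|F|/M(F)=\rho(E)$. If size $s$ suffices for every labeling, then (3) is at least $2^{|F|}$. Since $M(F)\ge1$, the claim follows.

For 2, let $n$ be the least integer with $m^n/(nm)\ge N$. Then $n=O(\log N)$ and $m^n\le Nnm^2$. The sum $\sum_ix_i$ takes at most $nm$ values, so there is a set $F$ of $N$ points with the same sum. It is an antichain, and

$$M(F)\le2^n=(m^n)^{1-\gamma}=O(N^{1-\gamma}\log N).$$

We conclude by (3) and $(\ast)$. □

Theorem 4, Proposition 5 and Theorem 6 together give the main result.

**Corollary 7.** *Fix $m$ and $L$. Under (1), every monotonic dataset is interpolated by a three-valued SUF-tree of size at most $N^{\gamma+o(1)}$, and $\gamma$ cannot be replaced by a smaller constant. If $m$ is a power of 2, the same holds for two-valued trees. Moreover, under (1), the hardest labeling of any $N$-point antichain $E$ requires SUF-trees of size exactly $\rho(E)N^{\pm o(1)}$.*

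Interpolation on the whole of $\mathbf X$ is exact representation, so in that case the tree of a monotonic dataset is nondecreasing.

**Corollary 8.** *Fix $m$ and $L$. Every nondecreasing classifier $\mathbf X\to L$ equals a three-valued SUF-tree of size at most $(m/2)^{n+o(n)}$. Some of them require size $\Omega((m/2)^n/n^2)$.*

*Proof.* For the upper bound, apply Theorem 4 with $N=m^n$. For the lower bound, apply Theorem 6(1) to a largest set $E$ of points with equal sum, for which $\rho(E)\ge m^n/(nm2^n)$. Extend the labeling by 0 on smaller sums and by 1 on larger sums. □

## 6. Trees vs. min-max circuits of SUFs

Example 1 rules out plain maxima, but its dataset is interpolated by the minimum of two SUFs. One could therefore hope that deeper combinations of minima and maxima always do as well as trees. We show that they do not.

A *min-max circuit* is an acyclic graph with one output, whose sources are SUFs with values in $L$ and whose other nodes compute the minimum or maximum of two predecessors. Its size is its number of nodes. A *vote* of size $s$ outputs 1 if $\sum_{j=1}^sw_jS_j(\mathbf x)\ge w_0$ and 0 otherwise, where the $S_j$ are $\{0,1\}$-valued SUFs and $w_1,\dots,w_s\ge0$.

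**Theorem 9.** *For infinitely many $N$, there is a monotonic two-class dataset with $N$ observations and $2^{O((\log N)^{7/8})}$ three-level attributes on which every min-max circuit and every vote with error rate at most $1/4$ has size at least*

$$N\,2^{-O((\log N)^{7/8})}.$$

These datasets satisfy (1), so trees of size $N^{0.37}$ interpolate them for large $N$. The lower bound extends to every $m\ge3$, since SUFs restrict to SUFs on $\{0,1,m-1\}^n$.

Counting cells cannot prove Theorem 9, because Theorem 2 always provides many cells. Instead, we replace points by boxes, and use the bottom corner of a box as a positive observation or its top corner as a negative one. The boxes are disjoint, but each profile can keep only a few of them pairwise apart.

**Proposition 10.** *For every large integer $d$, there are a set $U$ of size $N=2^{d^8}$, integers $n,\omega\le2^{O(d^7)}$, and points $\mathbf x^-(u),\mathbf x^+(u)\in\{0,1,2\}^n$ for $u\in U$, such that:*

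1. *$\mathbf x^-(u)\le\mathbf x^+(v)$ if and only if $u=v$;*
2. *for every profile $\mathbf t$, every subset of $U$ with more than $\omega$ elements contains distinct $u,v$ with $\pi_{\mathbf t}(\mathbf x^-(u))\subseteq\pi_{\mathbf t}(\mathbf x^+(v))$.*

We also need a result of Alon, Hanneke, Holzman and Moran [2]. A family of partial maps from $U$ to $\{0,1\}$ *shatters* $W\subseteq U$ if every total map $W\to\{0,1\}$ is a restriction of one of its members.

**Proposition 11** ([2])**.** *Suppose that a family of partial maps on an $N$-element set shatters no set with more than $\omega$ elements. Then some family of at most $2^{\omega\log^2(N+1)}$ total maps contains an extension of each of its members.*

Both propositions are proved in the Appendix.

*Proof of Theorem 9.* For $c:U\to\{0,1\}$, let

$$\mathcal D_c=\{(\mathbf x^-(u),1)\mid c(u)=1\}\cup\{(\mathbf x^+(u),0)\mid c(u)=0\}.$$

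By Proposition 10(1), this is a monotonic dataset with $N$ distinct descriptions.

To a $\{0,1\}$-valued SUF $S$, associate the partial map that equals 1 at $u$ if $S(\mathbf x^-(u))=1$, equals 0 if $S(\mathbf x^+(u))=0$, and is undefined otherwise. Suppose that the maps coming from SUFs with a given profile $\mathbf t$ shatter $W$. For all distinct $u,v\in W$, one of these SUFs accepts $\mathbf x^-(u)$ and rejects $\mathbf x^+(v)$. Thus $\pi_{\mathbf t}(\mathbf x^-(u))\not\subseteq\pi_{\mathbf t}(\mathbf x^+(v))$, and Proposition 10(2) gives $|W|\le\omega$.

Apply Proposition 11 to each of the $2^n$ profiles. We obtain a family $\mathcal H$ of total maps, with $\log|\mathcal H|\le2^{O(d^7)}$, such that every $\{0,1\}$-valued SUF $S$ has some $h_S\in\mathcal H$ satisfying

$$S(\mathbf x^-(u))\le h_S(u)\le S(\mathbf x^+(u))\qquad\text{for all }u\in U. \tag{4}$$

In a circuit, replace each SUF $S$ by the indicator of $S=1$. This is a two-valued SUF by (2), and the new circuit computes the indicator that the old output is 1. So a circuit or a vote can be written $G(S_1,\dots,S_k)$, with two-valued $S_j$ and nondecreasing $G$. If it classifies the observation indexed by $u$ correctly, then (4) implies

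$$G(h_{S_1}(u),\dots,h_{S_k}(u))=c(u).$$

We count the maps on the left-hand side, for size at most $s\le N$. Circuits give at most $(|\mathcal H|+2s^2)^s$ of them. Votes give at most $|\mathcal H|^s(N+1)^{s+1}$, since halfspaces cut at most $(N+1)^{s+1}$ subsets from $N$ points of $\mathbb R^s$. The logarithm of the total is at most $s\,2^{O(d^7)}$. By $(\ast)$, some $c$ requires $s\ge N2^{-O(d^7)}$. Finally, $d^7=(\log N)^{7/8}$. □

## 7. Conclusion

For fixed scales and classes, and under (1), decision trees reduce the worst-case number of SUFs needed to interpolate monotonic data to $N^{1-1/\log_2m+o(1)}$. Minima, maxima and nonnegative votes leave it at $N^{1-o(1)}$. This confirms the expectation of [6] as far as the number of SUFs is concerned. It gives no guarantee on readability or predictive accuracy, since our trees use hashing and large capacities.

Two questions remain open. The first is whether two-valued trees reach the exponent $\gamma$ when $m$ is not a power of 2. The second is whether a polynomial saving is always possible with a tree that is nondecreasing on all of $\mathbf X$. By Theorem 9, such trees could not in general be rewritten as min-max circuits of similar size.

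## Appendix

### 1. Overview of related work

SUFs go back to [11], and their maxima to [7]. Two-valued SUFs are the noncompensatory sorting models of [4]. Related models with few profiles are axiomatized in [5], and the complexity of interpolation by a single functional is studied in [8]. The bounds of [6] on the number of SUFs are experimental, apart from the use of one SUF per rule. We know of no earlier general sublinear bound for SUF-trees.

Abbaszadeh and Hüllermeier [1] showed that a Sugeno classifier can shatter $\Omega(2^n/\sqrt n)$ suitably placed points. Our upper bounds concern arbitrarily placed points. Mikulincer and Reichman [13] proved a linear lower bound for interpolation by monotone threshold networks, using a chain with distinct labels. Theorem 9 has two classes only, and its sources may have arbitrary capacities.

Several tools are borrowed. Induction on coordinates with a fractional power, as in Theorem 2, is a standard method; see, e.g., [12]. The last step of the proof of Proposition 3 is perfect hashing [10], in the form used in interactive communication [15]. Proposition 10 uses the polynomial designs of [14], the sunflower lemma [9], and passage to a spread subfamily as in [3].

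### 2. Proof of Proposition 3

All splits below are two-valued and are provided by Proposition 1. Constants may depend on $m$ and $\varepsilon$.

**A. Fixing cardinalities.** For $\tau\in[m-1]$, write $\pi_\tau$ for the pattern map of the profile $(\tau,\dots,\tau)$. Split $E$ according to $|\pi_{\mathbf t}(\mathbf x)|$ and all the $|\pi_\tau(\mathbf x)|$. At the cost of a factor $(n+1)^m$, we may assume that these numbers are constant on $E$. Then $\pi_{\mathbf t}(E)$ and all the $\pi_\tau(E)$ are antichains, and $\sum_ix_i=\sum_\tau|\pi_\tau(\mathbf x)|$ is constant on $E$.

**B. Choosing auxiliary profiles.** Put

$$\eta=1-\frac1{m-1},\qquad\nu=(m-1)\ln(2N^2),\qquad H=\lceil m\nu\rceil.$$

Call a profile $\mathbf v$ *flat* if every chain in $\pi_{\mathbf v}(E)$ has at most $H$ elements. We claim that at least half of the profiles are flat.

Let $\mathbf v$ be uniform. If $x_i>x'_i$ for at least $\nu$ indices $i$, then $\pi_{\mathbf v}(\mathbf x)\subseteq\pi_{\mathbf v}(\mathbf x')$ requires $v_i\ne x_i$ at each of them. This has probability at most $\eta^\nu\le1/(2N^2)$. So, with probability at least $1/2$, the inclusion holds for no such pair of points of $E$.

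In that case, let $\mathbf x,\mathbf x'\in E$ satisfy $\pi_{\mathbf v}(\mathbf x)\subseteq\pi_{\mathbf v}(\mathbf x')$. Then $\mathbf x$ exceeds $\mathbf x'$ on fewer than $\nu$ attributes. As their sums are equal, $\mathbf x'$ exceeds $\mathbf x$ on fewer than $(m-1)\nu$ attributes. The two patterns thus differ in fewer than $(m-1)\nu$ elements, which proves the claim.

Let $k=2+\lceil3/\varepsilon\rceil$ and $\theta=k^{-3}$. Choose a constant integer $r$ with $(2\eta^r)^\theta\le1/4$, and put $R=\lceil r\log(nm)\rceil+1$. Draw $\mathbf v^1,\dots,\mathbf v^R$ independently and uniformly among the flat profiles.

There are at most $(nm)^r$ ways of choosing $r$ attributes and one threshold for each. A profile *misses* such a choice if it disagrees with all $r$ thresholds. Each $\mathbf v^j$ does so with probability at most $2\eta^r$. The probability that at least $\theta R$ of them do so is at most

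$$2^R(2\eta^r)^{\theta R}\le2^{-R}.$$

Hence, with probability at least $1/2$, every choice is missed by fewer than $\theta R$ profiles. Fix such profiles.

Call two points *far* if they differ on at least $r$ attributes. Taking the thresholds $\max(x_i,x_i')$ on $r$ of these attributes, we see that far points have equal patterns for fewer than $\theta R$ of the $\mathbf v^j$.

**C. Shrinking the cells.** Let $h=\lceil(sN^\varepsilon)^{1/R}\rceil$, and draw independent uniform maps $g_1,\dots,g_R:2^{[n]}\to[h]$. For $j=1,\dots,R$, split each current part into at most $H$ parts whose images under $\pi_{\mathbf v^j}$ are antichains. Then split each of these according to $g_j(\pi_{\mathbf v^j}(\mathbf x))$. The final number of parts is at most

$$(Hh)^R\le(2H)^R\,sN^\varepsilon.$$

Consider $k$ pairwise far points in one $\mathbf t$-cell. Their $\mathbf v^j$-patterns are all distinct for at least $(1-k^2\theta)R=(1-1/k)R$ indices $j$. The probability that they end in the same part is therefore at most

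$$h^{-(k-1)(1-1/k)R}\le(sN^\varepsilon)^{-(k-2)}.$$

There are at most $Ns^{k-1}$ such tuples. The probability that one of them stays together is at most $Ns\,N^{-\varepsilon(k-2)}\le1/N$. Fix maps for which none does.

In a $\mathbf t$-cell of a final part, a maximal set of pairwise far points has fewer than $k$ elements. Every point of the cell differs from one of these on fewer than $r$ attributes. The cell thus has at most $\lambda=k(nm)^r$ points.

**D. Separating the remaining points.** Let $P$ be one of the parts. Draw independent uniform maps $f_\tau:2^{[n]}\to[\lambda^2]$, and put

$$\sigma(\mathbf x)=\big(f_\tau(\pi_\tau(\mathbf x))\big)_{\tau\in[m-1]}.$$

Distinct points differ in some $\pi_\tau$, so they collide with probability at most $\lambda^{-2}$. Thus $\sigma$ is injective on a given cell with probability at least $1/2$. Take $K=\lceil\log N\rceil+1$ independent copies $\sigma_1,\dots,\sigma_K$. With probability at least $1/2$, each $\mathbf t$-cell of $P$ has a copy that is injective on it.

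Split $P$ according to the least index $j$ of such a copy, and then according to the $m-1$ components of $\sigma_j$. These splits are possible by A and Proposition 1(3). In each resulting part, the $\mathbf t$-cells are singletons. One more use of Proposition 1(3) splits the part by class.

The total number of leaves is at most

$$(n+1)^m\,(2H)^R\,K\,\lambda^{2(m-1)}\cdot|L|\,sN^\varepsilon.$$

Since $H,K=O(\log N)$, $R=O(\log n)$ and $\lambda=n^{O(1)}$, this is the required bound.

Finally, each random choice succeeds with probability at least $1/2$, and its success can be checked in polynomial time. The random maps are needed only on patterns that occur. Each capacity is specified by a list of such patterns, and the tree has at most $N$ leaves. The expected running time is therefore polynomial. □

### 3. Proof of Proposition 10

**A. The boxes.** Put $r=d^2$, $q=2^{d^5}$ and $\kappa=2^{6d^3}$. Let $\mathcal P$ be the set of polynomials of degree less than $r$ over $\mathbb F_q$, and let $U=\mathcal P^d$. Then $|U|=q^{rd}=2^{d^8}$.

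The attributes form $d$ blocks. On each attribute of block $j$, an element $u=(u_1,\dots,u_d)$ receives an interval of $\{0,1,2\}$ that depends only on $u_j$. The lower and upper endpoints of these intervals are the components of $\mathbf x^-(u)$ and $\mathbf x^+(u)$.

Block $j$ has a *shared* attribute $(j,z)$ for each $z\in\mathbb F_q^2$. If $z$ is not on the graph of $a\in\mathcal P$, then $a$ receives $[0,2]$. Otherwise $a$ receives an interval $I(j,a,z)$ drawn uniformly from

$$[0,0],\quad[0,1],\quad[1,2],\quad[2,2].$$

All these draws are independent. We say that $u$ *meets* $(j,z)$ if $z$ is on the graph of $u_j$.

Now consider an ordered pair $(a,b)$ of distinct polynomials. Suppose that on no shared attribute of block $j$ does the lower endpoint of $a$ exceed the upper endpoint of $b$. We then add a *private* attribute $(j,a,b)$, on which $a$ receives $[2,2]$, $b$ receives $[0,0]$, and every other polynomial receives $[0,2]$.

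Property 1 holds by construction, and $n\le d(q^2+q^{2r})=2^{O(d^7)}$.

**B. Spread sets contain hidden pairs.** Call a set $W\subseteq U$ of size $w$ *spread* if:

* $w\ge2q^d$;
* each map $u\mapsto u_j$ is constant or injective on $W$;
* in the injective blocks, each shared attribute is either *common*, that is, met by all of $W$, or *rare*, that is, met by at most $w/\kappa$ elements of $W$.

This notion does not depend on the random intervals. Let $J\ne\emptyset$ be the set of injective blocks. An ordered pair $(u,v)$ of distinct elements of $W$ is *linked* if every block in $J$ has a rare attribute met by both. A linked pair is *hidden* for $\mathbf t$ if, on every rare attribute $i$ met by both, the intervals of $u$ and $v$ are respectively

$$[2,2]\text{ and }[0,1]\ \text{ if }t_i=1,\qquad[1,2]\text{ and }[0,0]\ \text{ if }t_i=2. \tag{5}$$

We claim that the intervals can be chosen so that every spread set has a hidden pair for every profile.

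Fix $W$ and the thresholds on the shared attributes. Distinct polynomials agree at fewer than $r$ points. So each block $j\in J$ has a set $Z_j\subseteq\mathbb F_q$ of at least $q/2$ abscissas carrying no common attribute.

For each $\xi\in\prod_{j\in J}Z_j$, the map $u\mapsto(u_j(\xi_j))_{j\in J}$ takes at most $q^{|J|}$ values. By the Cauchy–Schwarz inequality, at least

$$w^2/q^{|J|}-w\ge w^2/(2q^{|J|})$$

ordered pairs of distinct elements have equal images. All these pairs are linked, and each arises from at most $r^d$ tuples $\xi$. Hence there are at least $w^2/(2(2r)^d)$ linked pairs.

The event that a linked pair is hidden prescribes the values of at most $2rd$ variables $I(j,a,z)$. Its probability is thus at least $16^{-rd}$. Each of these variables belongs to a rare attribute and, by injectivity, to a single element of $W$. It therefore occurs in at most $2w/\kappa$ of the events. A greedy choice gives at least

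$$\frac{w\kappa}{8rd\,(2r)^d}$$

events that depend on disjoint sets of variables. For large $d$, the probability that $W$ has no hidden pair is then at most

$$\exp\Big(-\frac{w\kappa\,16^{-rd}}{8rd\,(2r)^d}\Big)\le\exp\big(-w\,2^{d^3}\big).$$

There are at most $2^{d^8w}$ sets of size $w$, and $2^{dq^2}\le2^w$ choices of thresholds on the shared attributes. For large $d$,

$$\sum_{w\ge1}2^{(d^8+1)w}\exp\big(-w\,2^{d^3}\big)<1,$$

which proves the claim. Fix intervals as in the claim.

**C. Large sets contain spread sets.** Put $w_1=2q^d(4\kappa)^{rd}$ and $\omega=d!\,w_1^d$. Then $\omega=2^{O(d^7)}$. Consider a subset of $U$ with more than $\omega$ elements.

The sunflower lemma [9] states that, among more than $d!(w_1-1)^d$ distinct $d$-element sets, there are $w_1$ whose pairwise intersections all coincide. Apply it to the sets $\{(j,u_j)\mid j\in[d]\}$. We get a subset $W$ of size $w_1$ on which each block is constant or injective.

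Suppose that a shared attribute of an injective block has not yet been treated and is met by more than a fraction $1/\kappa$ of $W$. Treat it by keeping only the elements that meet it with the most frequent interval. This keeps at least a fraction $1/(4\kappa)$ of $W$. Repeat as long as possible.

During the first $rd$ steps, $W$ retains at least $2q^d\ge2$ elements, so no injective block can have $r$ treated attributes. The process therefore stops after at most $(r-1)d$ steps. The final set $W$ is spread, and its elements all have the same interval on each common attribute.

**D. Property 2.** Let $\mathbf t$ be a profile, and let $(u,v)$ be a hidden pair of this set $W$. We check that no attribute $i$ satisfies

$$x_i^-(u)\ge t_i>x_i^+(v).$$

On constant blocks and on common attributes, $u$ and $v$ have the same interval. On a shared attribute that is not met by both, $x_i^-(u)=0$ or $x_i^+(v)=2$. On a rare attribute met by both, the inequalities are excluded by (5).

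The only private attribute of a block $j\in J$ that could satisfy them is $(j,u_j,v_j)$. But the pair is linked, so (5) gives a shared attribute of block $j$ with $x_i^-(u)>x_i^+(v)$. This private attribute was therefore not created. Thus $\pi_{\mathbf t}(\mathbf x^-(u))\subseteq\pi_{\mathbf t}(\mathbf x^+(v))$. □

### 4. Proof of Proposition 11

We reproduce the argument of [2] to make the bound explicit. Let $\mathcal F$ be the given family. For $\mathcal G\subseteq\mathcal F$, let $\operatorname{sh}(\mathcal G)$ be the number of sets it shatters, and let $\mathcal G_{u,y}$ consist of its members equal to $y$ at $u$. Then $\operatorname{sh}(\mathcal F)\le(N+1)^\omega$, and

$$\operatorname{sh}(\mathcal G)\ge\operatorname{sh}(\mathcal G_{u,0})+\operatorname{sh}(\mathcal G_{u,1}).$$

Indeed, a set shattered by either subfamily avoids $u$. If both shatter it, then $\mathcal G$ also shatters its union with $\{u\}$.

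Given $f\in\mathcal F$, start with $\mathcal G=\mathcal F$ and scan the points in a fixed order. At $u$, let $y$ maximize $\operatorname{sh}(\mathcal G_{u,y})$, with $y=0$ in case of a tie. If $f(u)=1-y$, output $1-y$, mark $u$, and replace $\mathcal G$ by $\mathcal G_{u,1-y}$. Otherwise output $y$.

The output extends $f$. Each mark at least halves $\operatorname{sh}(\mathcal G)$, which stays positive because $f\in\mathcal G$. So there are at most $\omega\log(N+1)$ marks. The set of marked points determines the output, and there are at most $(N+1)^{\omega\log(N+1)}$ such sets. □
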